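# Minimax Delay for Large-Scale Datastreams Surveillance Under a Sampling Budget

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $m$ of $N$ Gaussian datastreams on a $d$-dimensional grid can be read at each time, and that the average run length to a false alarm must be at least $\gamma$. We determine, up to constants and over all sampling and stopping rules, the minimax delay for detecting a bounded mean shift with Hölder smoothness $\alpha$ and root mean square at least $\varepsilon$. Its order is
$$\varepsilon^{-2}\Big\{\frac{\log\gamma}{m}+\sqrt{\frac{K\log\gamma}{mN}}\Big\},\qquad K=\min(N,\varepsilon^{-d/\alpha}).$$
This holds for independent noise, small $\varepsilon$ and large $\gamma$, when $m$ is between logarithmic and polynomial in $\gamma$ and the displayed quantity lies between $\log\gamma$ and $\sqrt\gamma$. For small budgets the rate is free of smoothness and dimension. For large budgets, subsampling costs a factor $\sqrt{N/m}$ rather than $N/m$. Under Pollak's criterion, one procedure attains the rate without knowing $\alpha$ or $\varepsilon$, for clustered and scattered changes alike. Sampling locations independently from bounded densities can be polynomially slower. For a class of known spatial correlations with range $\lambda$, the same law holds with $\lambda^{-d}$ effective streams.

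**KEYWORDS** Adaptive sampling; Average run length; Minimax rate; Sequential change detection; Spatial correlation

## 1. Introduction

### 1.1. Motivation and Model

A network that monitors traffic, landslides or disease often has far more sensors than can be read at once. Ren, Zou, Chen, and Li (2022) studied how to use a limited number of readings when the change to be detected is spatially smooth. Their pattern-oriented-sampling (POS) draws locations from a density proportional to a floored estimate of the squared shift, and is justified by the local power of a kernel test. They closed by asking whether it has any optimality in expected delay, and whether one method can adapt to both clustered and scattered changes. Both questions require a benchmark: how quickly can *any* procedure detect an unknown spatial change on a given budget?

Let $\mathcal S\subset[0,1]^d$ consist of $N$ locations, and let
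$$X_t(\mathbf s)=\mu(\mathbf s)\,\mathbb I(t>\tau)+e_t(\mathbf s),\qquad \mathbf s\in\mathcal S,\quad t=1,2,\ldots,\tag{1}$$
where the shift $\mu$ and the change-point $\tau\ge0$ are unknown. At each time a *procedure* reads at most $m\le N$ locations, chosen using past readings and its own randomization. It raises an alarm at a stopping time $T$, and its average run length (ARL) without a change must satisfy $\mathbb E_\infty T\ge\gamma$. The delays of Pollak (1985) and Lorden (1971) are
$$D_\mu=\sup_\tau\mathbb E_{\tau,\mu}(T-\tau\mid T>\tau),\qquad \bar D_\mu=\sup_\tau\operatorname{ess\,sup}\mathbb E_{\tau,\mu}\{(T-\tau)^+\mid\mathcal F_\tau\},$$
where $\mathcal F_\tau$ contains the readings and random choices up to time $\tau$. Always $D_\mu\le\bar D_\mu$.

### 1.2. Challenges and Connections to Existing Works

With full observation, high-dimensional delay bounds were obtained by Chan (2017) and Chen, Wang, and Samworth (2022), and the minimax theory of testing smooth signals is classical (Ingster and Suslina 2003). Under a sampling budget, Liu, Mei, and Shi (2015) and Wang et al. (2018) proposed adaptive monitoring schemes.

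Optimality theory under a budget mainly fixes the shift and lets $\gamma\to\infty$. See Xu, Mei, and Moustakides (2021), Veeravalli, Fellouris, and Moustakides (2024), Doss and Zhu (2026), and the survey by Halme and Koivunen (2026). The closest work is Liu et al. (2026). For partially observed functions whose shift is sparse in a known finite basis, they attain the first-order delay $\log\gamma/\mathcal I^*$ under regularity conditions, where $\mathcal I^*$ is the information in the best $m$ locations.

That limit equals the delay of an oracle who knows the shift. It therefore does not measure the cost of finding the affected region or of not knowing the shape of the shift. For weak shifts in large networks, we show that the unavoidable delay can exceed the oracle's by a polynomial factor.

The difficulty is that different shifts call for opposite designs. A weak, widespread shift is best seen by reading the same neighboring sensors for a long time, while a concentrated shift must be searched for. Dividing the budget among designs for every bandwidth and every degree of concentration loses logarithmic factors.

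We borrow several ideas. The reduction of delay to testing within a window is from Lai (1998), and the prior with random signs is Ingster's. Probing random sites at geometrically spaced levels of effort is Levin's work-investment strategy (see Goldreich 2017). Related devices appear in adaptive sensing (Castro 2014) and in bandit problems (Saad, Verzelen, and Carpentier 2023). The slowly decreasing thresholds in our inspections follow the biased-coin algorithm of Grossman and Moshkovitz (2020).

### 1.3. Our Contribution

For Gaussian streams on a grid and bounded shifts, we prove the following.

1. We find the order of the minimax delay over Hölder classes, and over the class with no smoothness, in the range of budgets and delays given in the abstract (Theorems 1 and 4). To our knowledge, no such rate was available under a sampling budget.
2. We give a procedure that needs no bandwidth and satisfies an oracle inequality for Pollak's delay (Theorem 3). In that range it is rate optimal over all these classes simultaneously.
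3. We show that independent sampling from bounded densities can lose a polynomial factor, however the densities are learned and whatever statistic is used (Theorem 2).
4. We extend the rate to a class of known spatial correlations that includes the exponential model (Theorem 5).

### 1.4. Organization

Section 2 gives the lower bounds. Section 3 presents the procedure, its optimality and the correlated case. Section 4 concludes, and all proofs are in the Appendix.

*Notations.* Write $\|\mu\|^2=N^{-1}\sum_{\mathbf s\in\mathcal S}\mu^2(\mathbf s)$. A *dyadic* number is one of $1,2,4,\ldots$. Logarithms are natural unless indicated. The positive constants $c,C$ may change from line to line.

## 2. Limits of Sampling Plans With Clustering Patterns

### 2.1. Arbitrary Sampling Plans

**Assumption 1 (Locations).** $\mathcal S=\{(j-1/2)/n:1\le j\le n\}^d$ with $n$ dyadic, so that $N=n^d$.

**Assumption 2 (Noise).** The $e_t(\mathbf s)$ are independent $\mathcal N(0,1)$ variables.

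For $\alpha>0$, consider the functions on $[0,1]^d$ whose partial derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by one, and whose derivatives of the highest of these orders are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one. Let $\mathcal H(\alpha,\varepsilon)$ consist of those with $\|\mu\|\ge\varepsilon$. Let $\mathcal H(0,\varepsilon)$ consist of all $\mu$ with $|\mu|\le1$ and $\|\mu\|\ge\varepsilon$. Define
$$D^*=\inf_{\mathbb E_\infty T\ge\gamma}\ \sup_{\mu\in\mathcal H(\alpha,\varepsilon)}D_\mu,\qquad \Psi=\frac1{\varepsilon^2}\Big\{\frac{\log\gamma}m+\sqrt{\frac{K\log\gamma}{mN}}\Big\},\tag{2}$$
where $K=\min(N,\varepsilon^{-d/\alpha})$, and $K=N$ if $\alpha=0$.

*Remark 1.* The classes with $\alpha>0$ describe clustered changes, with no restriction on the number or position of the clusters. The class with $\alpha=0$ allows arbitrarily scattered changes. One may think of $K$ as the number of regions in which the shift can vary freely, each holding about $N/K$ sensors.

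**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\gamma\ge64$. There are $c,\varepsilon_0>0$, depending only on $(\alpha,d)$, such that $D^*\ge c\min(\Psi,\sqrt\gamma)$ for all $\varepsilon\le\varepsilon_0$ and $1\le m\le N$.*

### 2.2. Sampling From a Density

For $\kappa\ge1$, call a procedure *$\kappa$-diffuse* if at each time it draws $m$ locations independently from a probability mass function $f_t\le\kappa/N$. The function $f_t$ may depend on the past in any way, and the stopping rule is arbitrary.

**Theorem 2.** *Under the conditions of Theorem 1, every $\kappa$-diffuse procedure with $\mathbb E_\infty T\ge\gamma$ satisfies*
$$\sup_{\mu\in\mathcal H(\alpha,\varepsilon)}D_\mu\ge c\min\Big\{\frac{\sqrt{K\log\gamma/\kappa}}{m\varepsilon^2},\ \frac{\log\gamma}{m\varepsilon^4},\ \sqrt\gamma\Big\}.$$

The middle term can be dropped when $\alpha\ge d/4$. The ratio of the first term to $\Psi$ has order
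$$\min\big\{\sqrt{K/(\kappa\log\gamma)},\ \sqrt{N/(\kappa m)}\big\}.$$
The theorem covers uniform resampling, and POS with its density capped at $\kappa$ times the uniform one. It makes no assertion about uncapped POS.

## 3. Sequential Change Detection Based on Block Sampling

### 3.1. The Procedure

Number the locations by recursively halving $[0,1]^d$, cycling through the coordinates. For dyadic $r\le N$, a *block* of size $r$ is a set of indices $\{jr+1,\ldots,(j+1)r\}$. For dyadic $H\le n$, the blocks of size $N/H^d$ are then the cubes of side $1/H$. Let $\mu^{[r]}$ be obtained by averaging $\mu$ over each block of size $r$. By Jensen's inequality, $\|\mu^{[r]}\|$ is nonincreasing in $r$.

Suppose a set $G$ is a union of $\nu$ blocks of size $r$, called *cells*, and is read $t$ times. Put
$$\chi=\frac1{rt}\sum_{\text{cells}}(\text{sum of all readings in the cell})^2.\tag{3}$$
After the change, $\chi$ is chi-squared with $\nu$ degrees of freedom and noncentrality $\Lambda=t\sum_{i\in G}(\mu_i^{[r]})^2$.

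Let $\gamma\ge64$ and $m\ge2\log(m\gamma)$. Let $L$ be the smallest dyadic number with $L\ge\log(m\gamma)$, so that $8\le L\le m$. Let $u$ be the largest dyadic number with $u\le m/L$. The procedure works in *rounds* and has two components.

*Sentinels* never move. They form up to two layers, each read once per round. The first layer is a uniformly random set of $L$ distinct blocks of size $u$. The second, used only if $u\ge L$, is a uniformly random set of $L^2$ distinct blocks of size $u/L$.

*Scouts* move from block to block. For $0\le k\le\log_2u$, put
$$r_k=u/2^k,\qquad q_k=\min(2^{\lfloor k/4\rfloor},L),\qquad u_k=u/q_k^2\ \ (\ge r_k).$$
For $0\le j\le3L$, a scout of type $(k,j)$ has block size $h=\min(2^j,u_k)$, dwell time $v=2^j/h$ and cell size $\min(h,r_k)$. Thus its blocks contain $\nu=h/\min(h,r_k)$ cells. There are $u/(q_kh)$ scouts of this type, and each reads its current block once per round.

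**Algorithm 1.** (*Online detection using sentinels and scouts*)

*Step 1.* Draw the sentinel layers once.

*Step 2.* For each dyadic $t\le2^{3L}$, at every round whose number is a multiple of $t$, compute (3) from the last $t$ rounds. Do so for each layer and each dyadic cell size up to that layer's block size. Raise an alarm if some $\chi\ge\nu+2\sqrt{8L\nu}+16L$.

*Step 3.* In parallel, each scout repeats the following *inspection*. It draws a block of size $h$ uniformly. In stage $g=0,1,\ldots$, it reads the block for $A_gv$ new rounds, where $A_g=256\cdot2^g$, and computes (3) from those readings. The stage is passed if
$$W_g:=\frac{\chi-\nu}{A_g\sqrt\nu}\ \ge\ \vartheta_g:=\frac14+\frac1{4(g+1)}.$$
A failed stage ends the inspection. The last stage is the first $g$ with $2^g\ge\Gamma_\nu:=\sqrt L+L/\sqrt\nu$, and passing it raises an alarm.

The algorithm respects the budget. Since $\sum_k1/q_k\le8+(\log_2u+1)/L<10$, the scouts need at most $10(3L+1)u\le40m$ readings per round. Each needs at most $m/8$, so they can be assigned once and for all to 46 time points. Each sentinel layer gets a time point of its own, so a round takes 48 time points. Scouts that request the same location at the same time share the reading. Alarms are raised at the ends of rounds.

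For a shift $\mu\neq0$, define
$$\Psi(\mu)=\min_{r\text{ dyadic},\ r\le N}\ \frac1{\|\mu^{[r]}\|^2}\Big\{\frac Lm+\sqrt{\frac L{mr}}\Big\}.\tag{4}$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\gamma\ge64$ and $m\ge2\log(m\gamma)$. There is a universal constant $C$ such that:*

*(i) Algorithm 1 has $\mathbb E_\infty T\ge\gamma$.*

*(ii) For every $\mu$ with $|\mu|\le1$ and $\Psi(\mu)\le\gamma$, it has $D_\mu\le C\{L+\Psi(\mu)\}$.*

*(iii) Given $\bar\Psi\in[1,\gamma]$, let $P$ be the smallest dyadic number with $P\ge768\bar\Psi$. Redraw the sentinels every $P$ rounds and use only windows $t\le P$. Then (i) still holds, and $\bar D_\mu\le C(L+\bar\Psi)$ whenever $|\mu|\le1$ and $\Psi(\mu)\le\bar\Psi$.*

No smoothness is assumed here: the minimum in (4) selects the best resolution for each shift. The two components complement each other through a single number $z$, which measures how widely the shift is spread. Apart from the additive $L$, the scouts alone need time of order at most $(1+z)\Psi(\mu)$. The sentinels need time of order at most $\Psi(\mu)$ unless they are badly placed, which has probability at most $e^{-z/16}$. Since $ze^{-z/16}$ is bounded, no extra factor appears.

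### 3.2. Minimax Optimality

**Assumption 3 (Budget).** $2\log(m\gamma)\le m\le\gamma^{C_0}$ for a fixed $C_0$.

**Theorem 4.** *Suppose Assumptions 1–3 hold. There are $c,C,\varepsilon_0,\gamma_0>0$, depending only on $(\alpha,d,C_0)$, such that if $\varepsilon\le\varepsilon_0$, $\gamma\ge\gamma_0$ and $\log\gamma\le\Psi\le\sqrt\gamma$, then*
$$c\Psi\ \le\ D^*\ \le\ \sup_{\mu\in\mathcal H(\alpha,\varepsilon)}D_\mu(\text{Algorithm 1})\ \le\ C\Psi.$$
*The minimax delay under Lorden's criterion also has order $\Psi$. It is attained by the variant in Theorem 3(iii), with $\bar\Psi$ a constant multiple of $\Psi$.*

The rate has an elbow at the budget $m^*=(N/K)\log\gamma$.

For $m\le m^*$, the delay has order $\log\gamma/(m\varepsilon^2)$. This is the order needed for a *known constant* shift of size $\varepsilon$, so ignorance of the location and shape costs only a constant.

For $m\ge m^*$, the delay has order $\varepsilon^{-2}\sqrt{K\log\gamma}/\sqrt{mN}$. At $m=N$ this corresponds to the classical nonparametric testing rate. Reading $m$ streams is thus as effective as the classical formula would predict for $\sqrt{mN}$ readings per time point.

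As an example, take $d=2$ and $\alpha=1$, with $N$, $m$ and $\gamma$ of orders $\varepsilon^{-3}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-4}$. The minimax delay has order $\varepsilon^{-3/4}\sqrt{\log\gamma}$. For fixed $\kappa$, every $\kappa$-diffuse procedure needs at least order $\varepsilon^{-3/2}\sqrt{\log\gamma}$.

### 3.3. Extension to the Case With Spatial Correlation

**Assumption 2′ (Covariance structure).** The fields $e_t$ are independent over time and centered Gaussian, with known covariance $\rho\{(\mathbf s-\mathbf s')/\lambda\}$, where $1/\lambda\le n$ is dyadic and $\rho(\mathbf 0)=1$. Moreover $|\rho(\mathbf x)|\le C(1+|\mathbf x|)^{-d-1}$, and $\rho$ has a spectral density bounded below by $c(1+|\boldsymbol\omega|^2)^{-p}$ for some integer $p$.

This includes the Matérn family, and in particular the exponential correlation used in the simulations of Ren et al. (2022).

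**Theorem 5.** *Theorems 1 and 4 remain true under Assumption 2′ in place of Assumption 2, after the following changes. In $K$, $\Psi$ and Assumption 3, replace $N$ by $N_\lambda=\lambda^{-d}$ and $m$ by $m_\lambda=\min(m,N_\lambda)$. Run the algorithm on sublattices of spacing $\lambda$, as described in the proof. The constants may also depend on $\rho$.*

In this range, installing sensors more densely than the correlation range does not improve the order of the minimax delay.

## 4. Concluding Remarks

We have identified the order of the best expected delay for surveillance of a spatial field on a budget, and attained it with one procedure for clustered and scattered changes. The design principle is to read neighboring sensors together, keep some blocks fixed, and move the others quickly.

Our constants are large and we report no numerical study, so Algorithm 1 would need calibration before practical use. Theorem 4 does not cover delays below $\log\gamma$ or budgets outside Assumption 3. We also leave open whether adaptation to $(\alpha,\varepsilon)$ is free under Lorden's criterion.

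## Appendix: Proofs

We use the following known bound, and the fact that a noncentral chi-squared variable is stochastically increasing in its noncentrality.

**Lemma A.1** (Birgé 2001, Lemma 8.1). *If $\chi$ is chi-squared with $\nu$ degrees of freedom and noncentrality $\Lambda$, then for $x>0$ each of the events*
$$\chi\ge\nu+\Lambda+2\sqrt{(\nu+2\Lambda)x}+2x,\qquad \chi\le\nu+\Lambda-2\sqrt{(\nu+2\Lambda)x}$$
*has probability at most $e^{-x}$.*

All lower bounds come from the next proposition.

**Proposition A.1.** *Consider finitely many streams with independent $\mathcal N(0,1)$ noise, divided into groups of at most $R$ streams. Before the change all means are zero. After it, stream $i$ of group $b$ has mean $\theta_bw_i$, where $\theta_b=\pm1$ and $0\le w_i\le a\le1$. Suppose a procedure reads at most $m$ streams at each time, has $\mathbb E_\infty T\ge\gamma\ge64$, and has Pollak delay at most $D$ for every $\theta$. If $t=\lceil2D\rceil\le\sqrt\gamma$, then*
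$$\frac{\log\gamma}{12}\le\min\Big\{\frac{a^2mt}2,\ 3a^4Rmt^2\Big\}.\tag{A.1}$$
*If there are $N$ streams and the procedure is $\kappa$-diffuse, then also*
$$\frac{\log\gamma}{12}\le a^4\Big\{mt+\frac{\kappa R(mt)^2}N\Big\}.\tag{A.2}$$

*Proof.* Some $\tau\in\{0,t,2t,\ldots\}$ has $\Pr_\infty(T>\tau)>0$ and $\Pr_\infty(T\le\tau+t\mid T>\tau)\le t/\gamma$. Otherwise $\mathbb E_\infty T<t\sum_{j\ge0}(1-t/\gamma)^j=\gamma$.

Condition on $T>\tau$. Let $Q_0$ be the law of the history up to $\tau+t$ with no change. Let $Q$ be its law with a change at $\tau$ and independent uniform signs. Markov's inequality gives $Q(T\le\tau+t)\ge1/2$. By data processing,
$$\mathrm{KL}(Q,Q_0)\ge\tfrac12\log(\gamma/t)-\log2\ge(\log\gamma)/12.$$

The history up to $\tau$ has the same law under both measures and is independent of $\theta$. Reveal the later readings one at a time, indexed by $l=1,\ldots,mt$. Unused readings and repeats within a time point are treated as dummies with $w=0$, and are omitted from the sums below.

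Under $Q$, the posterior of $\theta$ is a product measure, and the procedure's choices do not alter it. Let $\beta_{b,l}$ be the posterior mean of $\theta_b$ after $l$ readings. Suppose reading $l$ has group $b_l$ and weight $w$, and put $\beta=\beta_{b_l,l-1}$. Its conditional density relative to $\mathcal N(0,1)$ is $e^{-w^2/2}(\cosh wx+\beta\sinh wx)$.

By convexity its conditional Kullback–Leibler divergence is at most $w^2/2$, which gives the first bound in (A.1). It is also at most the chi-squared divergence, which is
$$\cosh w^2-1+\beta^2\sinh w^2\le w^4+2\beta^2w^2.$$
The chain rule therefore gives
$$\mathrm{KL}(Q,Q_0)\le a^4mt+2a^2\,\mathbb E\sum_l\beta_{b_l,l-1}^2.\tag{A.3}$$

Each $\beta_{b,l}$ is a martingale in $l$ starting from zero, and only coordinate $b_l$ moves at step $l$. By Pinsker's inequality, its conditional mean squared increment is at most twice the conditional mutual information between $\theta_{b_l}$ and the reading. That information is at most $w^2/2$. Hence
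$$\sum_b\mathbb E\beta_{b,l}^2\le a^2l.\tag{A.4}$$

Now $b_l$ is chosen before reading $l$, each $\beta_{b,l}^2$ is a submartingale, and no group is read more than $Rt$ times. Thus
$$\mathbb E\sum_l\beta_{b_l,l-1}^2\le\mathbb E\sum_l\beta_{b_l,mt}^2\le Rt\sum_b\mathbb E\beta_{b,mt}^2\le a^2Rmt^2.$$
With (A.3), this proves (A.1).

For a $\kappa$-diffuse procedure, reveal each location just before its reading. Given the past, it lies in a given group with probability at most $\kappa R/N$. By (A.4), the $l$th term of the sum in (A.3) has expectation at most $\kappa Ra^2(l-1)/N$. This proves (A.2). □

**Proof of Theorems 1 and 2.** Fix a smooth $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For $\alpha>0$, let $H$ be the largest dyadic number not exceeding $\min(n,c_1\varepsilon^{-1/\alpha})$. For $\alpha=0$, let $H=n$. With $a=2^{d/2}\varepsilon$, put
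$$\mu_\theta=a\sum_b\theta_b\phi_b,\qquad\phi_b(\mathbf s)=\phi(H\mathbf s-b),\qquad b\in\{0,\ldots,H-1\}^d.\tag{A.5}$$
At least a fraction $2^{-d}$ of the grid has $|\mu_\theta|=a$, so $\|\mu_\theta\|\ge\varepsilon$. The derivative bounds and Hölder constants of $\mu_\theta$ are at most $CaH^\alpha$. Taking $c_1$ and then $\varepsilon_0$ small ensures that $H$ exists, $a\le1$ and $\mu_\theta\in\mathcal H(\alpha,\varepsilon)$.

The cubes form groups of size $R=N/H^d\le CN/K$. Let $D\ge1$ be the worst delay of a procedure over the class, and let $t=\lceil2D\rceil\le3D$. Either $t>\sqrt\gamma$, or Proposition A.1 applies. In the latter case, (A.1) shows that $t$ is at least a constant times each term of $\Psi$, which proves Theorem 1. One of the two terms on the right of (A.2) is at least $(\log\gamma)/24$, which proves Theorem 2. □

We turn to the scouts. For a given scout with cell size $r$ and a block $G$ of its size, define
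$$Y(G)=\nu^{-1/2}\sum_{i\in G}(\mu_i^{[r]})^2.$$
Call $G$ *good* for that scout if $vY(G)\ge1$. The *wasted time* of an inspection is its duration in rounds if it ends in failure, and zero if it ends in an alarm. For the analysis, scouts are imagined to continue after any alarm.

**Lemma A.2.** *An inspection lasts at most $1024\,\Gamma_\nu v$ rounds. Without a change, its last stage, once begun, is passed with conditional probability at most $e^{-8L}$. If it starts after the change, then conditionally on the past and on its block:*

*(a) it ends in an alarm with probability at least $1/2$ if the block is good;*

*(b) its expected wasted time is at most $Cv$, whatever the block.*

*Proof.* The duration bound is a geometric sum. The null bound follows from Lemma A.1 with $x=8L$, because in the last stage
$$\frac{2\sqrt{8L\nu}+16L}{A_g\sqrt\nu}\le\frac1{16}<\vartheta_g.$$

After the change, $W_g$ has mean $y=vY(G)$, and the noncentrality is $\Lambda=A_g\sqrt\nu\,y$. Let $y\le1$, $0<\delta\le1$ and $x=A_g\delta^2/32$. Then
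$$\frac{2\sqrt{(\nu+2\Lambda)x}+2x}{A_g\sqrt\nu}\le\delta\Big(\frac2{\sqrt{32}}+\frac12+\frac1{16}\Big)<\delta.$$
Therefore
$$\max\{\Pr(W_g\ge y+\delta),\ \Pr(W_g\le y-\delta)\}\le\exp(-A_g\delta^2/32).\tag{A.6}$$

If $y\ge1$, then monotonicity, $\vartheta_g\le1/2$ and (A.6) bound the probability of any failure by $\sum_g\exp(-2^{g+1})<1/2$. This proves (a).

To end by failing stage $g\ge1$, the inspection must have both $W_{g-1}\ge\vartheta_{g-1}$ and $W_g<\vartheta_g$. Put $\delta_g=(\vartheta_{g-1}-\vartheta_g)/2=1/\{8g(g+1)\}$. If $y\le\vartheta_g+\delta_g$, apply (A.6) to the first event. Otherwise apply monotonicity and (A.6) to the second. In either case the probability is at most $\exp(-A_{g-1}\delta_g^2/32)$. The expected wasted time is thus at most
$$A_0v+\sum_{g\ge1}2A_gv\exp(-A_{g-1}\delta_g^2/32)\le Cv.\qquad\square$$

The next result shows that the scouts' search rates add up. It does not require different scouts to have independent readings.

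**Proposition A.2.** *Take any family of scouts whose inspections last at most $M$ rounds. Let scout $i$ have dwell time $v_i$, and let $p_i$ be the fraction of blocks that are good for it. Suppose $J=\sum_ip_i/v_i>0$. From any state at the start of a post-change round, the expected number of further rounds until an alarm is at most $C(M+1/J)$.*

*Proof.* Number the coming rounds $1,2,\ldots$. Let $T'$ be the round of the first alarm. Let $\sigma$ be the first round in which a scout of the family starts an inspection of a good block. Fix an integer $\ell$ and put $\zeta=\min(\sigma,T',\ell)$.

Order the family's new inspections by starting round, breaking ties by scout label. Call an inspection *counted* if it starts by round $\min(T',\ell)$ and no earlier one has a good block. This is decided before its own block is drawn. Let $N_i$ be the number of counted inspections of scout $i$. At most one counted inspection has a good block, so
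$$\sum_ip_i\,\mathbb EN_i\le1.$$

For scout $i$, the rounds $1,\ldots,\zeta-1$ are covered by the inspection initially in progress, by counted inspections that fail, and by at most one new inspection that ends in an alarm. Lemma A.2(b) gives
$$\mathbb E\zeta-1-2M\le Cv_i\,\mathbb EN_i.$$
Multiply by $p_i/v_i$, sum over $i$ and let $\ell\to\infty$. This yields $\mathbb E\min(\sigma,T')\le1+2M+C/J$.

By Markov's inequality and Lemma A.2(a), an alarm occurs within $C(M+1/J)$ rounds with probability at least $1/4$. Since this holds from every state, repeating it proves the claim. □

**Proof of Theorem 3.** (i) In each round, at most $10L^2$ sentinel tests are made and at most $40m$ last stages begin. By Lemmas A.1 and A.2, the null probability of an alarm within $\ell$ rounds is at most $50m^2e^{-8L}\ell\le\ell/(4\gamma)$. Taking $\ell=\lfloor2\gamma\rfloor$ gives $\mathbb E_\infty T\ge\gamma$.

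(ii) Take a minimizer in (4), and replace it by $u$ if it exceeds $u$. Write the result as $r=r_k$, and put
$$q=q_k,\qquad E=\|\mu^{[r]}\|^2,\qquad\Delta=\frac1{E\sqrt{ur}}.$$
Since $u>m/(2L)$ and $\|\mu^{[r]}\|$ is nonincreasing in $r$, we have $\Delta\le2\Psi(\mu)\le2\gamma$. It suffices to bound the delay by $C(L+\Delta)$ rounds.

*Step 1: the spread of the shift.* For a block $G$ of size $u_k$, let $\mathcal E(G)$ be the average of $(\mu^{[r]})^2$ over $G$. For uniformly random $G$, the variable $\mathcal E=\mathcal E(G)$ has mean $E$. Choose a median $\eta$ of its size-biased distribution, so that
$$\mathbb E\{\mathcal E\,\mathbb I(\mathcal E\le\eta)\}\ge E/2,\qquad\mathbb E\{\mathcal E\,\mathbb I(\mathcal E\ge\eta)\}\ge E/2.\tag{A.7}$$
The first inequality implies $\eta\ge E/2$.

If $q^2\le L$, consider the first sentinel layer and put $B=L$. Otherwise $u\ge q^2>L$, so the second layer exists; consider it and put $B=L^2$. In both cases the layer has $B$ blocks, each a union of blocks of size $u_k$. Since $q\le L$, in both cases
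$$q\sqrt L+L\le2B.\tag{A.8}$$
Define $z=BE/\eta$.

*Step 2: the search rate.* Use the family of all scouts with first index $k$ and dwell time
$$v\le\bar v:=\max\{1,\ 2/(\eta\sqrt{u_kr})\}.$$
A type with block size $h$ has $u/(qh)$ scouts and $N/h$ possible blocks. Hence
$$J=\frac u{qN}\sum_{\text{types}}\ \sum_{\text{good blocks}}\frac1v.\tag{A.9}$$
Fix $G$ of size $u_k$ with $\mathcal E(G)\ge\eta$, and note that $Y(G)=\sqrt{u_kr}\,\mathcal E(G)$. We claim that $G$ and its sub-blocks contribute at least $Y(G)/2$ to the double sum.

If $Y(G)\le1$, choose a dyadic $v\in[1/Y(G),2/Y(G))$. Then $v\le\bar v$. Also $vu_k\le4q\Delta u_k\le8m\gamma\le2^{3L}$, so a type with block size $u_k$ and this dwell time exists. The block $G$ is good for it and contributes $1/v>Y(G)/2$.

Now let $Y(G)>1$. For a sub-block of size $h$, compute $Y$ with cell size $\min(h,r)$, as the scouts do. If a block $G'$ has halves $G_1,G_2$, then
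$$Y(G')\le Y(G_1)+Y(G_2).$$
Indeed, the right side equals $\sqrt2\,Y(G')$ when $|G'|>r$, and the inequality is Jensen's when $|G'|\le r$.

Starting from $G$, split every block with $Y>1$. Singletons are never split, because $|\mu|\le1$. If $I\ge1$ blocks are split, there are $I+1$ leaves, each with $Y\le1$. Thus $Y(G)\le I+1\le2I$. Each split block is good for the type of its size with $v=1$, so the contribution is at least $I\ge Y(G)/2$. The claim follows.

Summing over $G$, and using (A.7), (A.9) and $u_k=u/q^2$, we obtain
$$J\ge\frac u{qN}\cdot\frac{\sqrt{u_kr}}2\cdot\frac N{u_k}\cdot\frac E2=\frac1{4\Delta}.$$

*Step 3: the duration of inspections.* Scouts with $v=1$ finish within $2048L$ rounds. The others in the family have $\nu=u_k/r$ and $v\le2/(\eta\sqrt{u_kr})$. Using $q^2\le2^{k/2}=\sqrt{u/r}$ and (A.8),
$$\Gamma_\nu v\le\frac2\eta\Big(\sqrt{\frac L{u_kr}}+\frac L{u_k}\Big)=\frac{2E\Delta}\eta\Big(q\sqrt L+Lq^2\sqrt{\frac ru}\Big)\le4z\Delta.$$
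By Proposition A.2, from any state and for any placement of the sentinels, the expected number of rounds until an alarm is at most
$$C(L+\Delta+z\Delta).\tag{A.10}$$

*Step 4: the sentinels.* For a block $F$ of the chosen layer's size, let $\xi(F)$ be the average of $\mathcal E(G)\mathbb I\{\mathcal E(G)\le\eta\}$ over its sub-blocks $G$ of size $u_k$. Then $0\le\xi\le\eta$, and the mean of $\xi$ over all $F$ is at least $E/2$.

The layer's blocks $F_1,\ldots,F_B$ are sampled without replacement. Maclaurin's inequality, followed by $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, gives
$$\mathbb E\prod_{i=1}^Be^{-\xi(F_i)/\eta}\le\big(\mathbb Ee^{-\xi(F_1)/\eta}\big)^B\le\exp\{-(1-e^{-1})z/2\}.\tag{A.11}$$
Call the placement *favorable* if $\sum_i\xi(F_i)\ge BE/4$. By (A.11) and Markov's inequality, it is unfavorable with probability at most $e^{-z/16}$.

Let $t$ be the smallest dyadic number with $t\ge192\Delta$. Then $t\le768\gamma\le2^{3L}$, so this window is used. With cell size $r$, the layer has $\nu=Lu/r$ cells. Put $\omega=\sqrt{\nu L}\ge L$. Under a favorable placement, a window lying after the change has
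$$\Lambda\ge tLuE/4\ge48\omega.$$
By Lemma A.1, with probability at least $1-e^{-1}$,
$$\chi-\nu\ge\Lambda-2\sqrt{\nu+2\Lambda}\ge\Lambda/2-2\sqrt\nu-4\ge22\omega\ge2\sqrt{8L\nu}+16L.$$
Successive windows are independent given the placement. A favorable placement therefore gives an expected delay of at most $C(1+\Delta)$ rounds.

*Step 5: combination.* Before the change, the sentinel readings are independent standard normal variables whatever the placement. The scouts read at other time points and ignore the placement. Hence the placement is independent of the event $\{T>\tau\}$. Step 4 and (A.10) give, for every $\tau$,
$$\mathbb E_{\tau,\mu}(T-\tau\mid T>\tau)\le C(1+\Delta)+Ce^{-z/16}(L+\Delta+z\Delta)\le C(L+\Delta).$$

(iii) No window straddles a redraw, and the proof of (i) is unchanged. If $z<16$, then (A.10) gives the bound from every state. If $z\ge16$, note that the window in Step 4 has $t\le P$. Each complete post-change cycle of $P$ rounds then raises an alarm with probability at least $(1-e^{-1})^2$, whatever the past. The expected delay is therefore at most $CP$. □

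To apply Theorem 3 to smooth shifts, we need block averages to retain a fixed share of the norm, even when $\alpha>1$. The next lemma is a discrete version of an inequality going back to Ingster; see also Arias-Castro, Pelletier, and Saligrama (2018).

**Lemma A.3.** *Let $\alpha>0$ and let $\mu$ satisfy the smoothness conditions of Section 2.1. Let a finite set $Z$ have the same positive number of points in each of the $H^d$ cubes of side $1/H$, where $H$ is dyadic. Let $\Pi$ average over the points of $Z$ in each cube, and let $\|\cdot\|_Z$ denote root mean square on $Z$. There are $H_0,c,C$, depending only on $(\alpha,d)$, such that for $H\ge H_0$,*
$$\|\Pi\mu\|_Z\ge c\|\mu\|_Z-CH^{-\alpha}.$$

*Proof.* Take $H_0$ dyadic and partition $[0,1]^d$ into cubes $U$ of side $H_0/H$. On $U$, the function $\mu$ is within $C(H_0/H)^\alpha$ of a Taylor polynomial $\pi$ of degree at most $\lceil\alpha\rceil-1$. Let $S=\sup_U|\pi|$.

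Norms on polynomials of bounded degree are equivalent. Hence the Lebesgue root mean square of $\pi$ on $U$ is at least $c'S$, and $|\nabla\pi|\le CSH/H_0$. The step function $\Pi\pi$ therefore differs from $\pi$ by at most $CS/H_0$ throughout $U$.

For $H_0$ large, the root mean square of $\Pi\pi$ on $U$ is thus at least $c'S/2$. It is the same under Lebesgue measure as on $Z\cap U$. So $\|\Pi\pi\|_{Z\cap U}\ge(c'/2)\|\pi\|_{Z\cap U}$. Replacing $\pi$ by $\mu$ costs at most $CH^{-\alpha}$, and Minkowski's inequality combines the cubes. □

**Proof of Theorem 4.** The lower bounds follow from Theorem 1 and $D_\mu\le\bar D_\mu$. For the upper bounds, we show that every $\mu\in\mathcal H(\alpha,\varepsilon)$ admits a dyadic $r$ with
$$r\ge cN/K,\qquad\|\mu^{[r]}\|\ge c\varepsilon.\tag{A.12}$$
For $\alpha=0$, take $r=1$. Otherwise let $H$ be the smallest dyadic number above $C_1\varepsilon^{-1/\alpha}$, with $C_1$ large. If $H<n$, take $r=N/H^d$ and apply Lemma A.3. If $H\ge n$, then $K\ge cN$ and $r=1$ works.

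Assumption 3 gives $L\le2(C_0+1)\log\gamma$. By (A.12), $\Psi(\mu)\le C\Psi\le C\sqrt\gamma$, which is at most $\gamma$ for $\gamma\ge\gamma_0$. Also $L\le C\Psi$, because $\Psi\ge\log\gamma$. Parts (ii) and (iii) of Theorem 3 finish the proof. □

**Proof of Theorem 5.** *Upper bound.* Partition the domain into $N_\lambda$ cubes of side $\lambda$, ordered as in Section 3.1. Each position of a grid point within such a cube, called an *offset*, defines a sublattice with one point per cube. Redefine a block as a dyadic run of cubes together with an offset. Blocks of a given size still partition $\mathcal S$, and each block of size greater than one still splits into two halves.

Run the algorithm with budget $m_\lambda$. Scouts draw uniformly from the redefined blocks. Each sentinel layer draws distinct runs and gives them independent uniform offsets.

Each scout and each layer now reads at most one point per cube. By the decay of $\rho$, the covariance matrix $\Sigma$ of its readings has absolute row sums at most a constant $\sigma_1^2\ge1$. Add independent $\mathcal N(\mathbf 0,\sigma_1^2\mathbf I-\Sigma)$ noise to these readings and divide by $\sigma_1$. The scout or layer then sees independent unit-variance readings with shift $\mu/\sigma_1$.

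The proof of Theorem 3 applies to these readings, since it never uses independence between the readings of different scouts. In (A.11), average over the offsets before applying Maclaurin's inequality. Finally, apply Lemma A.3 on each sublattice and combine the sublattices by Minkowski's inequality. This gives (A.12) with $N_\lambda$ in place of $N$, and the upper bounds follow as in Theorem 4.

*Lower bound.* Use (A.5), with $1/\lambda$ in place of $n$ in the definition of $H$. Let $\psi$ be smooth and supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\psi(\mathbf x-j)=1$. Put
$$g_{bj}(\mathbf s)=\phi_b(\mathbf s)\,\psi(\mathbf s/\lambda-j),$$
and discard the functions that vanish identically. Then $\sum_jg_{bj}=\phi_b$. At most $2^d$ of these functions are nonzero at any point, and each $b$ has at most $R=2^dN_\lambda/H^d$ of them.

Since $H\lambda\le1$, the functions $g_{bj}(\lambda\,\cdot)$ have uniformly bounded derivatives up to order $p$. Their supports have bounded volume and bounded overlap. For any unit vector $(y_{bj})$, the function $F=\sum y_{bj}g_{bj}(\lambda\,\cdot)$ therefore satisfies
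$$\int|\hat F(\boldsymbol\omega)|^2(1+|\boldsymbol\omega|^2)^p\,d\boldsymbol\omega\le C.$$
For real weights $w_{\mathbf s}$, Fourier inversion, the Cauchy–Schwarz inequality and the spectral lower bound give
$$\Big|\sum_{\mathbf s}w_{\mathbf s}F(\mathbf s/\lambda)\Big|^2\le C\int\frac{|\sum_{\mathbf s}w_{\mathbf s}e^{\mathrm i\boldsymbol\omega^\top\mathbf s/\lambda}|^2}{(1+|\boldsymbol\omega|^2)^p}\,d\boldsymbol\omega\le\sigma_0^{-2}\operatorname{var}\Big\{\sum_{\mathbf s}w_{\mathbf s}e_t(\mathbf s)\Big\}$$
for a constant $\sigma_0>0$. Maximizing over $(y_{bj})$ shows that
$$\rho\{(\mathbf s-\mathbf s')/\lambda\}-\sigma_0^2\sum_{b,j}g_{bj}(\mathbf s)g_{bj}(\mathbf s')$$
is nonnegative definite on $\mathcal S$.

Under $\mu_\theta$, we may therefore represent the data as
$$X_t(\mathbf s)=\sigma_0\sum_{b,j}Z_{t,bj}\,g_{bj}(\mathbf s)+e_t'(\mathbf s).$$
Here the $Z_{t,bj}$ are independent normal variables with variance one and mean $\theta_b(a/\sigma_0)\mathbb I(t>\tau)$. The fields $e'_t$ are independent of them and have a known law that does not involve $\theta$ or $\tau$.

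Any procedure for $X$ can thus be simulated, with the same ARL and Pollak delay, by a randomized procedure that reads at most $2^dm_\lambda$ of the streams $Z$ at each time. Choose $\varepsilon_0$ so that $a\le\sigma_0$. Apply Proposition A.1 with amplitude $a/\sigma_0$, budget $2^dm_\lambda$ and group size $R\le CN_\lambda/K$. The lower bound follows as in Theorem 1. □
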